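\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Arms}{\mathcal{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Smoothness of the Link and the Optimal Regret of\\ Generalized Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear contextual bandits are a standard model for recommendation and advertising with binary feedback. With $d$ features, $T$ rounds and polynomially many arms, their regret is often expected to be $\tilde O(\sqrt{dT})$, as in the linear model. We determine the links for which this is true. A link with positive slope admits the linear rate at all horizons, up to logarithmic and $d^{o(1)}$ factors, if and only if it is infinitely differentiable. If the link is piecewise smooth and the first derivative to jump has order $s\ge2$, the minimax regret is $\min\{T,\sqrt{dT}+d^{1+1/s}\}$ up to the same factors, and it is attained in polynomial time. A single kink forces regret $d^{3/4-o(1)}\sqrt T$ at all long horizons. The lower bounds hold for each individual link, with Bernoulli rewards and IID contexts from a known distribution. In contrast, when the arm set is fixed, the linear rate is attainable with no smoothness at all.
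\end{abstract}

\section{Introduction}

A website that picks an article for each visitor, like a physician who picks a treatment for each patient, sees only the outcome of the option chosen. That outcome is often binary. The generalized linear contextual bandit is the usual model for such problems. In each of $T$ rounds the agent chooses among $K$ feature vectors in $\R^d$. Choosing $x$ yields a reward with mean $\mu(x'\theta^*)$, where the increasing link $\mu$ is known and $\theta^*$ is not.

For the identity link, the minimax regret is $\sqrt{dT}$ up to logarithmic factors \citep{auer,chu,lwz}. For general links, \citet{filippi} obtained $\tilde O(d\sqrt T)$. \citet{llz} argued that, with few arms, a nonlinear link should leave the optimal rate unchanged. They designed an algorithm for the rate $\tilde O(\sqrt{dT})$, assuming a twice differentiable link, diverse contexts and a horizon $T\gtrsim d^3$. The later $\sqrt{dT}$ bounds reviewed below have additive terms of order $d^2$ or more. They therefore say nothing for $d\le T\le d^2$, where a linear bandit algorithm is already learning. It has been unclear whether these terms, or the smoothness assumptions, reflect a real difficulty. For which links is the generalized linear problem as easy as the linear one?

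\paragraph{Our Contributions}
We answer this question for each link separately. In the following summary, $K\ge d^2$ is polynomial in $d$, and logarithmic and $d^{o(1)}$ factors are omitted.
\begin{itemize}
\item The rate $\sqrt{dT}$ is attainable for all $d$ and $T$ if and only if $\mu$ is infinitely differentiable.
\item If $\mu$ is piecewise smooth and the first derivative to jump has order $s\ge2$, the minimax regret is $\min\{T,\sqrt{dT}+d^{1+1/s}\}$. The additive term is thus $d^{3/2}$ for the Laplace and softsign links, and $d^{4/3}$ for a cubic spline. For the logistic and probit links there is no such term.
\item If the slope of $\mu$ jumps at even one point, the regret is at least $\min\{T,d^{3/4}\sqrt T\}$. No horizon is then long enough to recover the linear rate.
\end{itemize}
The upper bound rests on a finite-sample confidence bound for an estimator that exploits any number of derivatives. The lower bounds hide a good arm among many others, and use the singularity of the link to cancel the traces that this arm leaves on their rewards. We also show that the difficulty comes from the contexts. If the same arms are offered in every round, every link with positive bounded slope admits regret $\tilde O(\sqrt{dT})$.

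\paragraph{Related Work}
\citet{jun} sharpened the confidence bound of \citet{llz} for the logistic link, and repaired a flaw in the way their algorithm groups samples. \citet{bae} removed the diversity assumption by splitting the data between a pilot estimator and a Newton correction. For a fixed logistic model their regret is $\tilde O(\sqrt{dT}+d^{5/2})$. For fixed arms, \citet{mason} obtained an additive term $d^2$. They attributed it to the bias of maximum likelihood and asked whether it is inherent. We improve the dependence on $d$ in all these results, but do not pursue the refined dependence on the smallest slope found by \citet{jun} and \citet{mason}. \citet{jin} proved a $d^{3/4}\sqrt T$ lower bound for linear bandits whose contexts adapt to the history. Our contexts depend on neither the history nor $\theta^*$.

In statistics, the trade-off between smoothness and dimension is known for functionals of a Gaussian mean \citep{kz}. \citet{lin} showed that the jackknife lowers the sample size needed by $Z$-estimators from $d^2$ to $d^{3/2}$. Removing bias with complex noise goes back at least to \citet{stefanski}. Our lower bounds combine nearly orthogonal arms, as used for misspecified linear models \citep{du,lsw}, with moment-matching priors \citep{lns,cailow}. Here, however, the model is correctly specified and we are not free to design the link.

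\paragraph{Organization}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:glm} develops the estimator. Section~\ref{sec:main} contains the algorithm, the lower bounds and the resulting characterization. Section~\ref{sec:disc} treats fixed arms and lists what remains open. Deferred proofs follow the references.

\paragraph{Notations}
We write $x'$ for the transpose and $[n]=\{1,\dots,n\}$. For a real positive definite matrix $V$ and $\theta\in\Cx^d$, let $\norm{\theta}_V=\|V^{1/2}\theta\|$. The relation $\preceq$ is the semidefinite order, $y_+=\max\{y,0\}$, and $\dot f$ is the derivative of $f$. Throughout, $\ell=\log(3dKT)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the link and on fixed parameters such as $B$, $s$ and $\eta$, but never on $d$, $K$ or $T$.

\section{Problem Setting}\label{sec:setting}

Let $d,K\ge2$. In round $t$ the agent sees a context $(x_{t,1},\dots,x_{t,K})$, drawn IID from a distribution $\nu$, and chooses $a_t\in[K]$. The reward $Y_t\in[0,1]$ is then drawn afresh from a law that depends only on the context and $a_t$, and has mean $\mu(x_{t,a_t}'\theta^*)$. The regret is
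\[
R_T=\sum_{t=1}^T\Big(\max_{a\in[K]}\mu(x_{t,a}'\theta^*)-\mu(x_{t,a_t}'\theta^*)\Big).
\]
For a known constant $B>0$, we require
\begin{equation}\label{eq:norm}
|x_{t,a}'\theta^*|\le B,\qquad \norm{x_{t,a}}\le1,\qquad \norm{\theta^*}\le d .
\end{equation}
The first condition is the substantive one. The last enters our upper bound only through a logarithm. We allow the norm to grow because we are interested in horizons below $d^2$, and with $\norm{\theta^*}\le1$ even the linear lower bound of \citet{chu} needs $T\ge d^2$. No eigenvalue condition is placed on $\nu$.

Let $\Reg_B(d,K,T)$ be the minimax value of $\E R_T$ for the given link. The maximum is taken over $\theta^*$, $\nu$ and the reward laws. The following assumption is in force everywhere.

\begin{assumption}\label{as:slope}
The link maps $\R$ into $[0,1]$. On every bounded interval, its difference quotients lie between two positive constants. On $[-B-1,B+1]$ we call these constants $\kappa$ and $L$.
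\end{assumption}

The next assumption is used only in Theorems~\ref{thm:conf} and~\ref{thm:upper}.

\begin{assumption}\label{as:smooth}
For an integer $s\ge2$, the derivative $\mu^{(s-1)}$ exists and is Lipschitz on $[-B-1,B+1]$.
\end{assumption}

We say that $\mu$ has a \emph{break of order} $s\ge1$ at $z_0$ if three conditions hold: $\mu$ is $C^{s-1}$ near $z_0$, it is $C^{s+1}$ on a closed interval on each side of $z_0$, and its one-sided $s$-th derivatives at $z_0$ differ. A kink is a break of order one. The Laplace distribution function has a break of order two at the origin.

\section{Estimation in Generalized Linear Models}\label{sec:glm}

Consider fixed vectors $X_i$, at most $T$ in number, that satisfy \eqref{eq:norm}. Let the responses $Y_i\in[0,1]$ be independent with means $\mu(z_i)$, where $z_i=X_i'\theta^*$. A $\sqrt{dT}$ regret bound needs an estimator whose error in a given direction is free of the factor $\sqrt d$. The obstacle is bias. Passing a noisy estimate of $z_i$ through $\mu$ creates a small error at each point, and these errors can add up in a single direction. We suppress them by making the noise complex, in such a way that all its powers have mean zero.

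We first describe the designs to be used. Put $\gamma=\kappa/(2L)$ and $m=\lceil\gamma^{-1}\log(9Td^2)\rceil$. Let the sample be divided into layers $\Psi_1,\dots,\Psi_m$, and define
\[
G_k=\sum_{i\in\Psi_k}X_iX_i',\qquad V_0=9T\,\Id,\qquad V_k=\tfrac{\gamma}{4}V_{k-1}+G_k .
\]
We call the design an \emph{$\eps$-cascade} if, for every $k\in[m]$,
\begin{equation}\label{eq:cascade}
G_k\preceq V_{k-1}\qquad\text{and}\qquad\norm{X_i}_{V_{k-1}^{-1}}\le\eps\quad\text{for all }i\in\Psi_k .
\end{equation}

Next, we extend the link to the rectangle $\Omega=\{a+\im b:|a|\le B+1,\ |b|\le r\}$ by
\[
\tilde\mu(a+\im b)=\sum_{j=0}^{s-1}\mu^{(j)}(a)\frac{(\im b)^j}{j!}.
\]
This is the usual almost analytic extension \citep{dynkin}. The small constant $r$ is fixed in Appendix~\ref{app:conf}.

For each sample, draw two independent auxiliary variables. The first is $w_i=2e^{\im\varphi_i}$, where $\varphi_i$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. It satisfies
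\begin{equation}\label{eq:w}
\E w_i=1,\qquad \E w_i^j=0\quad(j\ge2),\qquad \E|w_i-1|^2=3 .
\end{equation}
The second is $g_i$, whose real and imaginary parts are independent $N(0,\sigma^2)$ with $\sigma=9/L$. Starting from $\theta_0=0$, compute for $k=1,\dots,m$
\begin{align}
Z_i&=v_i+\frac{w_i}{L}\big(Y_i-\tilde\mu(v_i)\big)+g_i,\qquad v_i=\mathrm{Proj}_\Omega(X_i'\theta_{k-1}),\quad i\in\Psi_k,\label{eq:Z}\\
\theta_k&=V_k^{-1}\Big(\tfrac\gamma4V_{k-1}\theta_{k-1}+\sum_{i\in\Psi_k}X_iZ_i\Big).\label{eq:step}
\end{align}
The estimator is $\hat\theta=\mathrm{Re}\,\theta_m$.

\begin{theorem}\label{thm:conf}
Under Assumption~\ref{as:smooth}, there are constants $c_0$ and $C_0$ with the following property. Suppose the design is an $\eps$-cascade with $\eps\le c_0/\sqrt\ell$. Then for each $x\in\R^d$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|x'(\hat\theta-\theta^*)|\le C_0\Big(\sqrt{\log(4/\delta)}+\sqrt d\,\eps^{s-1}\Big)\norm{x}_{V_m^{-1}} .
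\]
\end{theorem}

A balanced design with $n$ points has $\eps^2\approx d/n$, so the second term is harmless once $n\gtrsim d^{s/(s-1)}$. This is the familiar quadratic requirement when $s=2$, and it approaches a linear one as $s$ grows. The proof is in Appendix~\ref{app:conf}. We take $c_0$ small enough that $c_0^2/\ell\le1/(4m)$.

A cascade can be built online from any sequence of vectors, by a barrier rule in the spirit of \citet{bss}. For $0\le k\le m$, let
\[
D_k=V_k-G_{k+1},\qquad \beta_k=\eps^2\,\frac{m+k}{2m},
\]
where $G_{m+1}=0$. Call $x$ \emph{covered} if $\norm{x}^2_{D_k^{-1}}\le\beta_k$ for all $k\in[m]$. To \emph{insert} an uncovered vector, add it to $\Psi_k$ for the smallest $k\in[m]$ at which this inequality fails.

\begin{proposition}\label{pro:cascade}
Let $1/(4T)\le\eps^2\le1/(4m)$. Start with empty layers and insert at most $T$ uncovered vectors from the unit ball. Then the design is always an $\eps$-cascade, it contains at most $Cd\ell^3/\eps^2$ points, and every covered $x$ satisfies $\norm{x}_{V_m^{-1}}\le\eps$.
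\end{proposition}

\begin{proof}
Initially $D_k=(\gamma/4)^k\,9T\,\Id$. Suppose $x$ is inserted into layer $k$. Then $\norm{x}^2_{D_{k-1}^{-1}}\le\beta_{k-1}<1$. For $k>1$ this follows from the choice of $k$, and for $k=1$ from $D_0\succeq8T\,\Id$.

The insertion subtracts $xx'$ from $D_{k-1}$, adds $xx'$ to $D_k$, and decreases no other $D_j$. Hence every $D_j$ stays positive definite, which gives the first part of \eqref{eq:cascade}. The second part holds because $V_{k-1}\succeq D_{k-1}$ and $V_{k-1}$ never decreases.

Each insertion multiplies $\prod_j\det D_j$ by at least
\[
(1-\beta_{k-1})(1+\beta_k)\ge1+\frac{\eps^2}{2m}-\eps^4\ge1+\frac{\eps^2}{4m}.
\]
Since $D_j\preceq V_j\preceq9T\,\Id$, the logarithm of this product grows by at most $Cdm^2$ in total. This bounds the number of insertions. The last claim follows from $D_m=V_m$.
\end{proof}

\section{Algorithm and Main Results}\label{sec:main}

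We give the algorithm first, and then show that its dependence on smoothness is unavoidable.

\subsection{Algorithm SupCascade}

The algorithm follows the staged elimination of \citet{auer} and \citet{llz}. Each stage has its own cascade, and no sample is shared between stages.

Let $\eps_j=2^{-j}c_0/\sqrt\ell$. If $\eps_0<T^{-1/2}$, then $T\le C\ell$ and any algorithm meets the bound below. Otherwise, let $j_*$ be the first index with $\eps_{j_*}\le T^{-1/2}$, and set
\[
\delta=\frac1{KT^2(j_*+1)},\qquad \omega_j=C_0\,\eps_j\Big(\sqrt{\log(4/\delta)}+\sqrt d\,\eps_j^{s-1}\Big).
\]

\begin{algorithm}[h]
\caption{SupCascade}
\textbf{Initialization}: create an empty $\eps_j$-cascade for each $j=0,\dots,j_*$.

\textbf{For} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Set $A_0=[K]$.
\item For $j=0,\dots,j_*$:
\begin{enumerate}
\item If some $x_{t,a}$ with $a\in A_j$ is not covered by cascade $j$, play the smallest such $a$. Insert its vector and reward into cascade $j$, and end the round.
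\item Otherwise, compute $\hat\theta$ from cascade $j$ by \eqref{eq:Z} and \eqref{eq:step}, and set
\[
A_{j+1}=\Big\{a\in A_j:\ x_{t,a}'\hat\theta\ge\max_{b\in A_j}x_{t,b}'\hat\theta-2\omega_j\Big\}.
\]
\end{enumerate}
\item If no arm has been played, play any arm of $A_{j_*+1}$.
\end{enumerate}
\textbf{End For}
\end{algorithm}

The algorithm uses polynomially many arithmetic operations and evaluations of $\mu,\dots,\mu^{(s-1)}$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:smooth}, for every fixed sequence of contexts satisfying \eqref{eq:norm}, SupCascade has
\[
\E R_T\le C\big(\ell^3\sqrt{dT}+\ell^4d^{1+1/s}\big).
\]
In particular, the same bound holds for $\Reg_B(d,K,T)$.
\end{theorem}

\begin{proof}
Give each stage its own independent table of potential rewards and auxiliary variables, indexed by round and arm. Only one reward is read in each round, so this does not change the law of the interaction.

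Whether a round reaches stage $j$, and with which set $A_j$, is determined by the tables of the earlier stages. Insertion at stage $j$ looks only at feature vectors. Conditionally on the earlier tables, cascade $j$ at any time is therefore a fixed design with independent responses. By Theorem~\ref{thm:conf}, Proposition~\ref{pro:cascade} and a union bound, every estimate $x_{t,a}'\hat\theta$ used in step 2(b) is within $\omega_j$ of $x_{t,a}'\theta^*$, with probability at least $1-1/T$.

On this event an optimal arm is never eliminated, and every arm of $A_{j+1}$ has regret at most $4L\omega_j$. Let $N_j$ count the rounds that end at stage $j$, including in $N_{j_*}$ those that reach step 3. Since $T\le\eps_{j_*}^{-2}$, Proposition~\ref{pro:cascade} gives
\[
N_j\le\min\{T,\ Cd\ell^3/\eps_j^2\}\qquad\text{for all }j .
\]
Each of these rounds has regret at most $C\sqrt\ell\,\eps_j+C\min\{1,\sqrt d\,\eps_j^s\}$. For $j\ge1$ this follows from $\omega_{j-1}\le2^s\omega_j$, and for $j=0$ from $\sqrt\ell\,\eps_0=c_0$. Since $s\ge2$, we have $\min\{1,y\}\le y^{2/s}$, and hence
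\[
N_j\eps_j\le C\sqrt{dT\ell^3},\qquad N_j\min\{1,\sqrt d\,\eps_j^s\}\le N_j\eps_j^2\,d^{1/s}\le C\ell^3d^{1+1/s}.
\]
Summing over the $j_*+1\le C\ell$ stages proves the theorem.
\end{proof}

\subsection{Lower Bounds and the Characterization}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Every link satisfies $\Reg_B(d,K,T)\ge c\min\{T,\sqrt{dT}\}$. Moreover, the following hold for $K\ge d^2$.
\begin{enumerate}
\item[(a)] If $\mu$ has a break of order $s\ge2$ in $(-B,B)$, then for every $\eta>0$,
\[
\Reg_B(d,K,T)\ge c\min\{T,\ d^{1+1/s-\eta}\}.
\]
\item[(b)] If $\mu$ has a kink in $(-B,B)$, then for every $\eta>0$,
\[
\Reg_B(d,K,T)\ge c\min\{T,\ d^{3/4-\eta}\sqrt T\}.
\]
\item[(c)] If $\mu\notin C^\infty(\R)$, there are $B,c>0$ and infinitely many $d$ such that
\[
\Reg_B(d,K,T)\ge cT\qquad\text{for all }T\le d^{1+c}.
\]
\end{enumerate}
All these bounds hold with Bernoulli rewards and a known context distribution.
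\end{theorem}

Together, the last two theorems give our main result.

\begin{corollary}\label{cor:main}
(i) The link is infinitely differentiable if and only if, for all $B,\eta>0$, there is a constant $C$ such that
\[
\Reg_B(d,K,T)\le C\ell^4d^\eta\sqrt{dT}\qquad\text{for all }d,K,T .
\]
(ii) Suppose $\mu$ consists of finitely many $C^\infty$ pieces joined at points of $(-B,B)$, and the lowest order of a break is $s\ge2$. Then for every $\eta>0$, all $d$ and $T$, and all $K\ge d^2$,
\[
c\,d^{-\eta}\ \le\ \frac{\Reg_B(d,K,T)}{\min\{T,\ \sqrt{dT}+d^{1+1/s}\}}\ \le\ C\ell^4 .
\]
\end{corollary}

\begin{proof}
If $\mu\in C^\infty$, apply Theorem~\ref{thm:upper} with $s\ge1/\eta$ when $T\ge d$, and use $R_T\le T\le\sqrt{dT}$ otherwise. If $\mu\notin C^\infty$, Theorem~\ref{thm:lower}(c) with $K=d^2$ and $T=\lfloor d^{1+c}\rfloor$ contradicts the bound for $\eta<c/2$. The link in (ii) satisfies Assumption~\ref{as:smooth}, so that part follows directly from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
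\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}, and its notation is independent of Section~\ref{sec:glm}. The idea is as follows. Among $d^2$ nearly orthogonal arms, raising one arm by $h$ moves the others by about $h/\sqrt d$. In a linear model these small traces identify the good arm. We add nuisance parameters, private to each context, whose \emph{parities} encode the traces. Polynomials of low degree cannot see the parities. A link that is not smooth can, and we arrange for its response to cancel the traces.

\paragraph{The arms.}
Fix integers $k\ge4$ and $N\ge2$, and put $n=k^2$ and $M=nN$. Constants may depend on $k$ and $N$, and $d$ is assumed large. Choose a prime $q\in[\frac12d^{2/k},d^{2/k}]$, and set
\[
\lambda=d^{-1/2+1/k},\qquad J=\Big\lfloor\frac{d}{3(nq+1)}\Big\rfloor .
\]
Then
\begin{equation}\label{eq:J}
c\,d^{1-2/k}\le J\le d^{1-2/k},\qquad \lambda\sqrt J\le1 .
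\end{equation}
The three lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lm:arms}
There are a set $\Arms\subset[q]^n$ of size $q^k$ and unit vectors $(\phi_a)_{a\in\Arms}$, of dimension at most $d/3$, with the following property. For each $b\in\Arms$ there is a random array $\beta\in[-1,1]^{n\times q}$ such that, for all $a\in\Arms$,
\[
\phi_a'\phi_b=\ind{a=b}+\lambda\chi_b(a),\qquad\text{where }\chi_b(a)=\E\prod_{i=1}^n\beta_{i,a_i}.
\]
\end{lemma}

We use $\Arms$ as the arm set, repeating arms to reach $K$. The context $j$ is uniform on $[J]$. The coordinates of $\R^d$ consist of an intercept, a shared part holding $\phi_a$, and one block of size $1+nq$ for each context. Any remaining coordinates are zero.

In context $j$, the feature vector of arm $a$ has a one at the intercept and $\phi_a$ in the shared part. In block $j$ it has ones at the first coordinate and at the $n$ coordinates $(i,a_i)$. It is zero elsewhere, and the whole vector is divided by $\sqrt{n+3}$.

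Given $z_0\in(-B,B)$ and scales $\eps,h>0$, the parameter is
\[
\theta^*=\sqrt{n+3}\,\big(z_0;\ h\phi_b;\ (\eps\tau^j,\eps W^j)_{j\in[J]}\big),
\]
where $b\in\Arms$, $|\tau^j|\le M$ and $W^j\in\{0,\dots,N\}^{n\times q}$. Dropping the superscript $j$, write
\[
S_a=\sum_{i=1}^nW_{i,a_i},\qquad y_a=\tau+S_a,\qquad \alpha=h\lambda/\eps .
\]
The linear predictor of arm $a$ is then
\begin{equation}\label{eq:index}
z_0+\eps\big(y_a+\alpha\chi_b(a)\big)+h\,\ind{a=b}.
\end{equation}

\paragraph{The prior.}
Fix a law for $\tau$ and a function $u$ with $|u(\tau)|\le1$. Under the reference law $\pi_0$, the entries of $W$ are independent $\mathrm{Bin}(N,\frac12)$ variables, independent of $\tau$.

Under $\pi_b$, first draw $\tau$. With probability $1-|u(\tau)|$, draw $W$ as under $\pi_0$. Otherwise, draw $\beta$ from Lemma~\ref{lm:arms}, and independently draw uniform signs $\sigma_1,\dots,\sigma_n$ subject to $\prod_i\sigma_i=\mathrm{sign}\,u(\tau)$. Then draw the entries of $W$ independently, with
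\begin{equation}\label{eq:tilt}
\Prob(W_{i,x}=w)=2^{-N}\binom Nw\big(1+\sigma_i\beta_{i,x}(-1)^w\big).
\end{equation}
Our prior chooses $b$ uniformly, and then draws the $J$ blocks independently from $\pi_b$. We write $\E_0$ and $\E_b$ for expectations over one block.

\begin{lemma}\label{lm:parity}
Let $Q$ be a polynomial in $(\tau,W)$ of degree less than $N$. Then $\E_bQ=\E_0Q$. Moreover, for every arm $a$ and bounded function $\psi$,
\[
\E_b[\psi(y_a)Q]=\E_0[\psi(y_a)Q]+\chi_b(a)\,\E_0\big[u(\tau)(-1)^{S_a}\psi(y_a)Q\big].
\]
\end{lemma}

The last lemma reduces the regret bound to a comparison of moments. Define
\begin{gather*}
f(y)=\frac{\mu(z_0+\eps y)-\mu(z_0)}{\eps},\qquad \zeta=\frac{\eps^2T\log d}{J},\qquad h_0=\min\Big\{1,\frac{B-|z_0|}2\Big\},\\
\Delta_m=\max_{b,a_1,\dots,a_m}\Big|\E_b\prod_{l=1}^mf\big(y_{a_l}+\alpha\chi_b(a_l)\big)-\E_0\prod_{l=1}^mf(y_{a_l})\Big| .
\end{gather*}
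The arms in this maximum need not be distinct.

\begin{lemma}\label{lm:info}
There are constants $c_*,C_*$, depending only on $\mu$, $B$, $k$ and $N$, with the following property. Suppose that $T\ge d\ge C_*$, $h\le h_0$, $\alpha\le1$, $\zeta\le1$, $\eps\le c_*h$, $Th^2\le c_*d^2$, and
\begin{equation}\label{eq:sum}
\Sigma:=\sqrt J\sum_{m\ge1}(C_*\zeta)^{m/2}\Delta_m\le c_* .
\end{equation}
Then the instances satisfy \eqref{eq:norm}, and every algorithm has Bayes regret at least $c_*Th$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first bound is standard. Offer the arms $\pm e_j$, with $j$ uniform on $[d]$, and draw $\theta^*$ uniformly from $\{\pm\Delta\}^d$, where $\Delta=c\min\{1,\sqrt{d/T}\}$. Flipping one coordinate changes the law of the history by at most $C\Delta^2T/d\le1/2$ in KL divergence. By Pinsker's inequality, the wrong arm is played with probability at least $1/4$ in each round. The regret is thus at least $\kappa\Delta T/2$.

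This bound covers all the remaining claims when $T\le d$ or $d$ is bounded. We therefore take $T\ge d$ and let $d\to\infty$. Since $f$ is $L$-Lipschitz and $f(0)=0$, we always have $\Delta_m\le C^m$.

\medskip\noindent\emph{Part (a).}
Let $z_0$ be the break. Choose $k\ge\max\{5/\eta,10s\}$ and $N=sk+1$, and let $\tau$ be uniform on $[-M,1]$. Taylor's theorem on each side of $z_0$ gives, on any fixed bounded interval,
\[
f=P+\eps^{s-1}\psi,\qquad \psi(y)=\varrho\,y_+^s+O(\eps),\qquad \varrho\ne0 .
\]
Here $P$ is a polynomial of degree at most $s$. Its coefficients and the Lipschitz constant of $\psi$ stay bounded as $\eps\to0$.

For a constant $c_1>0$ to be chosen, we want $u$ to satisfy
\begin{equation}\label{eq:system}
\E\Big[\Big((-1)^ju(\tau)\psi(\tau+j)+c_1\dot P(\tau+j)\Big)\tau^i\Big]=0,\qquad 0\le i<N,\quad 0\le j\le M .
\end{equation}
The functions $\tau^i(\tau+j)_+^s$ are linearly independent on $[-M,1]$. Indeed, only those with $j=M$ are nonzero on the first unit interval, only those with $j\ge M-1$ on the second, and so on. For small $\eps$, the Gram matrix of the functions $\tau^i\psi(\tau+j)$ therefore has a bounded inverse. Hence \eqref{eq:system} has a solution in their span with $\sup|u|\le Cc_1$. Fix $c_1$ so that $Cc_1\le1$.

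Take $h=h_0$ and $\eps=(h\lambda/c_1)^{1/s}$, so that $\alpha=c_1\eps^{s-1}$. Then
\[
f\big(y_a+\alpha\chi_b(a)\big)=P(y_a)+\eps^{s-1}\big(\psi(y_a)+c_1\chi_b(a)\dot P(y_a)\big)+O(\eps^{2s-2}).
\]
Let $m\le k$, and multiply $m$ of these expansions. Put $Q_l=\prod_{l'\ne l}P(y_{a_{l'}})$. All polynomials that occur have degree less than $N$. By Lemma~\ref{lm:parity}, the difference in the definition of $\Delta_m$ equals
\[
\eps^{s-1}\sum_{l=1}^m\chi_b(a_l)\,\E_0\Big[\Big((-1)^{S_{a_l}}u(\tau)\psi(y_{a_l})+c_1\dot P(y_{a_l})\Big)Q_l\Big]+O(\eps^{2s-2}).
\]
For each $j$, the conditional mean $\E_0[Q_l\mid\tau,\,S_{a_l}=j]$ is a polynomial in $\tau$ of degree less than $N$. Thus every expectation in the sum vanishes by \eqref{eq:system}. Since $s\ge2$, we conclude that
\[
\Delta_m\le C\eps^{2s-2}\le C\eps^s\le C\lambda\qquad(m\le k).
\]

Suppose that $T\le d^{1+1/s-5/k}$. Then \eqref{eq:J} gives $\zeta\le Cd^{-2/k}\log d\le d^{-1/k}$, and
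\[
\Sigma\le C\lambda\sqrt{J\zeta}+C\sqrt d\,\zeta^{(k+1)/2}\le Cd^{-1/(2k)}.
\]
Also $Th^2\le d^{3/2}$ and $\eps/h\to0$. Lemma~\ref{lm:info} gives regret at least $cT$. Longer horizons follow because $\Reg_B$ is nondecreasing in $T$.

\medskip\noindent\emph{Part (b).}
Let $z_0$ be the kink, with one-sided slopes $v_-\ne v_+$. Choose $k\ge\max\{4,3/\eta\}$ and $N=2$. On bounded intervals,
\[
f(y)=v_+y+(v_--v_+)\,y\,\ind{y\le0}+O(\eps).
\]
Let $\tau$ equal $-1/3$ or $-2/3$ with equal probability, and let $u(\tau)$ equal $u_0$ or $-u_0$, respectively. If $\alpha\le1/4$, then $y_a+\alpha\chi_b(a)\le0$ exactly when $S_a=0$. We have $\E u(\tau)=0$ and $\E[\tau u(\tau)]=u_0/6$. By Lemma~\ref{lm:parity}, the difference in the definition of $\Delta_1$ is
\[
\chi_b(a)\Big(v_+\alpha+2^{-M}(v_--v_+)(\alpha+u_0/6)\Big)+O(\eps).
\]
For a small constant $\alpha>0$, some $u_0\in[-1,1]$ makes the bracket vanish. Hence $\Delta_1\le C\eps$.

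Now take
\[
\eps=\min\Big\{\frac{h_0\lambda}{\alpha},\ \Big(\frac{J}{T\sqrt d\log d}\Big)^{1/2}\Big\},\qquad h=\frac{\alpha\eps}{\lambda}.
\]
Then $\zeta\le d^{-1/2}$, $Th^2\le d^{3/2}$ and $\eps/h\to0$. By \eqref{eq:J}, $\Sigma\le C\sqrt J(\lambda\sqrt\zeta+\zeta)$, which tends to zero uniformly in $T$. Lemma~\ref{lm:info} gives regret at least
\[
c_*Th\ge c\min\Big\{T,\ d^{3/4-2/k}\sqrt{T/\log d}\Big\}.
\]

\medskip\noindent\emph{Part (c).}
Choose a compact interval $I$ on which $\mu$ is not $C^\infty$, and choose $B$ with $I\subset[2-B,B-2]$. Since $\mu$ is Lipschitz on $I$, there are non-integers $s_+>1$ and $s_-=s_+-\frac14$ such that $\mu$ belongs to the H\"older class $C^{s_-}(I)$ but not to $C^{s_+}(I)$. Choose $k\ge32(s_++1)$ and $N>s_+k$.

We use a classical fact \citep[Chapters 2 and 6]{devore}. If $0<p<M$ is not an integer, and the $M$-th differences of a continuous function with step $\eps$ are $O(\eps^p)$ uniformly in $I$, then the function belongs to $C^p(I)$.

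Define $D(y)=\E[(-1)^Sf(y+S)]$, where $S\sim\mathrm{Bin}(M,\frac12)$. Up to sign, $2^M\eps D(0)$ is the $M$-th difference of $\mu$ at $z_0$. Hence there are a sequence $\eps\to0$ and points $z_0$, with $[z_0,z_0+M\eps]\subset I$, such that
\[
|D(0)|\ge\omega:=\eps^{s_+-1}.
\]
For each such $\eps$, take $d=\lceil\eps^{-4(s_++1)}\rceil$ and $h=1$. Then $\lambda\le d^{-1/4}$, so $\alpha=\lambda/\eps\le\eps\omega$. Also $\alpha\sqrt J\le1/\eps$ by \eqref{eq:J}.

Let $\tau$ be uniform on $[0,\omega/(2L)]$. Since $D$ is $L$-Lipschitz, $|\E D(\tau)|\ge\omega/2$. Let $\Gamma(y)=\E_0f(y_a+y)$, which does not depend on $a$. Because of the averaging over $\tau$, its derivative is bounded by $L$ and is $(C/\omega)$-Lipschitz. Take the constant function
\[
u=-\alpha\dot\Gamma(0)/\E D(\tau),\qquad\text{so that}\qquad|u|\le C\alpha/\omega\le C\eps .
\]
By Lemma~\ref{lm:parity}, with $\chi=\chi_b(a)$,
\[
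\E_bf(y_a+\alpha\chi)=\Gamma(\alpha\chi)+\chi u\,\E D(\tau+\alpha\chi)=\Gamma(0)+O(\alpha^2/\omega).
\]
Therefore $\Delta_1\le C\alpha\eps$.

For higher moments, removing the shifts $\alpha\chi_b(a_l)$ changes the product by at most $C^m\alpha$. The laws $\pi_b$ and $\pi_0$ are within $|u|$ in total variation. Thus $\Delta_m\le C^m\alpha/\omega$ for all $m$.

For $m\le k$ we can do better. Since $\mu\in C^{s_-}(I)$, Taylor's theorem gives a polynomial $P$ of degree at most $s_-$, with bounded coefficients, such that $|f(y_a)-P(S_a)|\le C\eps^{s_--1}$. The product $\prod_lP(S_{a_l})$ has the same mean under $\pi_b$ and $\pi_0$. Subtracting it gives
\[
\Delta_m\le C\alpha+C|u|\,\eps^{s_--1}\le C\alpha\,\eps^{-1/4}\qquad(m\le k).
\]

If $T\le d^{1+1/k}$, then $\zeta\le C\eps^2d^{3/k}\log d\le\eps^{3/2}$. Treating $m=1$, $2\le m\le k$ and $m>k$ separately, we obtain
\[
\Sigma\le C\big(\eps^{3/4}+\eps^{1/4}+\eps^{3k/4-s_+}\big)\to0 .
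\]
The other conditions of Lemma~\ref{lm:info} hold for small $\eps$, so the regret is at least $c_*T$.
\end{proof}

\section{Discussions}\label{sec:disc}

With a slope bounded above and below, a generalized linear model distorts reward gaps by only a constant factor. Its regret can nevertheless differ from the linear rate by a power of $d$, and derivatives of every order matter. We close by identifying the source of this effect.

\subsection{Fixed arms need no smoothness}

In the hard instances, each feature vector is available in only about $T/J$ rounds. If the agent can repeat an arm at will, it can invert the link with very little bias.

\begin{theorem}\label{thm:fixed}
Suppose the same $K$ arms are offered in every round. Under Assumption~\ref{as:slope} alone, there is an algorithm with $\E R_T\le C\ell^2\sqrt{dT}$ for all $d$, $K$ and $T$.
\end{theorem}

The proof, in Appendix~\ref{app:fixed}, combines multilevel Monte Carlo \citep{giles} with robust estimation from a randomized design \citep{camilleri}. For a fixed link, it shows that the $d^2$ term discussed by \citet{mason} is not inherent. With Theorem~\ref{thm:lower}(b), it also separates fixed arms from IID contexts by a power of $d$. No such separation occurs in the linear model.

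\subsection{Open Questions}

\paragraph{The exponent for a kink.}
Theorem~\ref{thm:lower}(b) gives $d^{3/4-o(1)}\sqrt T$, while confidence ellipsoids give $\tilde O(d\sqrt T)$. We have not closed this gap. The cancellation in part (a) is exact only to first order in the size of the singularity, which suffices when $s\ge2$.

\paragraph{Other singularities.}
For links that are not piecewise smooth, we decide whether the linear rate is attainable, but do not find the exact additive term. Is that term determined by the H\"older exponent alone?

\paragraph{Fewer arms.}
Our lower bounds use about $d^2$ arms and lose a factor $d^\eta$. For a given link, we do not know the exact dependence on $K$, or whether this loss can be made logarithmic.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem[Auer(2002)]{auer}
P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.

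\bibitem[Bae and Lee(2026)]{bae}
S.~Bae and D.~Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

\bibitem[Bakry et al.(2014)]{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Batson et al.(2012)]{bss}
J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[Cai and Low(2011)]{cailow}
T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Camilleri et al.(2021)]{camilleri}
R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. In \emph{ICML}, 2021.

\bibitem[Chu et al.(2011)]{chu}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

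\bibitem[DeVore and Lorentz(1993)]{devore}
R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Djellout et al.(2004)]{dgw}
H.~Djellout, A.~Guillin, and L.~Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 32, 2004.

\bibitem[Du et al.(2020)]{du}
S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem[Dyn'kin(1993)]{dynkin}
E.~Dyn'kin. The pseudoanalytic extension. \emph{J. Anal. Math.}, 60, 1993.

\bibitem[Filippi et al.(2010)]{filippi}
S.~Filippi, O.~Capp\'e, A.~Garivier, and C.~Szepesv\'ari. Parametric bandits: The generalized linear case. In \emph{NIPS}, 2010.

\bibitem[Giles(2008)]{giles}
M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.

\bibitem[Jin(2026)]{jin}
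T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem[Jun et al.(2021)]{jun}
K.-S.~Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{ICML}, 2021.

\bibitem[Kiefer and Wolfowitz(1960)]{kw}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

\bibitem[Koltchinskii and Zhilova(2021)]{kz}
V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.

\bibitem[Lattimore et al.(2020)]{lsw}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Lepski et al.(1999)]{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

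\bibitem[Li et al.(2017)]{llz}
L.~Li, Y.~Lu, and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. In \emph{ICML}, 2017.

\bibitem[Li et al.(2019)]{lwz}
Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.

\bibitem[Lin et al.(2024)]{lin}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Mason et al.(2022)]{mason}
B.~Mason, K.-S.~Jun, and L.~Jain. An experimental design approach for regret minimization in logistic bandits. In \emph{AAAI}, 2022.

\bibitem[Rio(2009)]{rio}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 2009.

\bibitem[Stefanski(1989)]{stefanski}
L.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.

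\end{thebibliography}

\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We compare the estimator with an ideal version that starts at $\theta^*$ and uses polynomial links. Both versions contract and concentrate, and the ideal one is almost unbiased.

For $|z|\le B$, let $p_z$ be the Taylor polynomial of $\mu$ at $z$ of degree $s-1$. Let $\Omega_z\subset\Cx$ be the closed disk of radius $r$ about $z$. As a map of $\R^2$, the Lipschitz function $\tilde\mu$ has Jacobian $\dot\mu(a)\Id+O(r)$ at almost every $a+\im b\in\Omega$. Likewise, $p_z$ has Jacobian $\dot\mu(z)\Id+O(r)$ on $\Omega_z$.

We can therefore fix $r\le1$ so that, for $F=\tilde\mu$ on $\Omega$ and for $F=p_z$ on $\Omega_z$,
\begin{equation}\label{eq:lip}
|F|\le2\qquad\text{and}\qquad v\mapsto v-F(v)/L\ \text{ is $(1-\gamma)$-Lipschitz}.
\end{equation}
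In particular, $F/L$ is $2$-Lipschitz. Expanding $p_z(a+\im b)$ about $a$, and using $|\mu^{(j)}(a)-p_z^{(j)}(a)|\le C|a-z|^{s-j}$, we also get
\begin{equation}\label{eq:taylor}
|\tilde\mu(v)-p_z(v)|\le C|v-z|^s\qquad(v\in\Omega_z).
\end{equation}

The \emph{ideal rule} for sample $i$ is \eqref{eq:Z} with $(\Omega,\tilde\mu)$ replaced by $(\Omega_{z_i},p_{z_i})$. The \emph{ideal sequence} $\bar\theta_k$ starts at $\theta^*$ and uses the ideal rule for every sample. More generally, a \emph{variant} is any recursion \eqref{eq:step} with a deterministic start, in which each $Z_i$ follows \eqref{eq:Z}, follows the ideal rule, or is a constant.

\paragraph{Step 1: Contraction.}
The update \eqref{eq:step} is a least squares fit, and orthogonal projections do not increase norms. Hence, for all complex $\theta$ and $(Z_i)$,
\begin{equation}\label{eq:proj}
\Big\|V_k^{-1}\Big(\tfrac\gamma4V_{k-1}\theta+\sum_{i\in\Psi_k}X_iZ_i\Big)\Big\|_{V_k}^2\le\tfrac\gamma4\norm{\theta}_{V_{k-1}}^2+\sum_{i\in\Psi_k}|Z_i|^2 .
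\end{equation}
Apply step $k$ of a variant, with the same randomness, to two fixed inputs that differ by $\Delta$. Let the outputs differ by $\Delta^+$.

By \eqref{eq:lip}, the two values of $Z_i$ differ by $a_i+(w_i-1)b_i$, where $a_i$ and $b_i$ are deterministic, $|a_i|\le(1-\gamma)|X_i'\Delta|$ and $|b_i|\le2|X_i'\Delta|$. By \eqref{eq:cascade}, we have $\sum_i|X_i'\Delta|^2\le\norm{\Delta}_{V_{k-1}}^2$ and $\norm{X_i}_{V_k^{-1}}^2\le4\eps^2/\gamma$. Use \eqref{eq:proj} for the mean of $\Delta^+$, and use independence and \eqref{eq:w} for its fluctuation. This gives
\begin{equation}\label{eq:contract}
\E\norm{\Delta^+}_{V_k}^2\le\Big(\frac\gamma4+(1-\gamma)^2+\frac{48\eps^2}{\gamma}\Big)\norm{\Delta}_{V_{k-1}}^2\le(1-\gamma)\norm{\Delta}_{V_{k-1}}^2,
\end{equation}
because $\gamma\le1/2$ and $c_0$ is small. Each $Z_i$ is also a $5$-Lipschitz function of $X_i'\theta_{k-1}$. So for every realization,
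\begin{equation}\label{eq:crude}
\norm{\Delta^+}_{V_k}\le6\norm{\Delta}_{V_{k-1}}.
\end{equation}

\paragraph{Step 2: Concentration.}
We claim that every variant satisfies, for all $k$, $x\in\R^d$ and $t>0$,
\begin{equation}\label{eq:conc}
\Prob\Big(|x'(\theta_k-\E\theta_k)|>t\norm{x}_{V_k^{-1}}\Big)\le4e^{-t^2/C}.
\end{equation}
We follow the standard argument for contracting Markov chains \citep{dgw}.

Given $\theta_{l-1}$, the nonconstant variables $Z_i$ of layer $l$ are independent. Up to translation, each is $U+g_i$, where $U$ is independent of $g_i$ and $|U|\le6/L$. Its density $\rho$ on $\R^2$ satisfies
\[
-\nabla^2\log\rho=\sigma^{-2}\Id-\sigma^{-4}\,\mathrm{Cov}(U\mid U+g_i)\succeq(2\sigma^2)^{-1}\Id .
\]
The joint density obeys the same bound. For such a density, the Bakry--\'Emery criterion and Herbst's argument give $\E e^{\xi(H-\E H)}\le e^{\sigma^2\xi^2\Lambda^2}$ for all real $\xi$ and all $\Lambda$-Lipschitz functions $H$ \citep[Chapter 5]{bgl}.

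By \eqref{eq:contract} and \eqref{eq:proj}, the conditional mean $\E[\mathrm{Re}\,x'\theta_k\mid\theta_l]$ is a Lipschitz function of the variables $Z_i$ of layer $l$, with constant $(1-\gamma)^{(k-l)/2}\norm{x}_{V_k^{-1}}$. The squares of these constants sum to at most $\norm{x}_{V_k^{-1}}^2/\gamma$. Applying the exponential bound one layer at a time, for the real and the imaginary part, proves \eqref{eq:conc}.

\paragraph{Step 3: The ideal sequence is almost unbiased.}
We claim that
\begin{equation}\label{eq:unbiased}
\norm{\E\bar\theta_k-\theta^*}_{V_k}\le1\qquad\text{for all }k .
\end{equation}
The proof replaces one sample at a time, as in Lindeberg's method. Number the samples $1,\dots,n$ in the order of their layers. Let $\theta_k^{(i)}$ be the variant that starts at $\theta^*$, sets $Z_j=z_j$ for $j<i$, and uses the ideal rule for $j\ge i$. Then $\theta_k^{(1)}=\bar\theta_k$ and $\theta_k^{(n+1)}=\theta^*$. Since $n\le T$, it suffices to prove by downward induction on $i$ that
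\begin{equation}\label{eq:swap}
\big\|\E\theta_k^{(i)}-\E\theta_k^{(i+1)}\big\|_{V_k}\le1/T\qquad\text{for all }k .
\end{equation}

Fix $i$. For $\xi\in\Cx$, let $\theta_k(\xi)$ be the variant $\theta_k^{(i+1)}$ with $Z_i$ changed to $z_i+\xi$. The input to the layer containing $i$ is exactly $\theta^*$. Therefore
\[
\theta_k^{(i+1)}=\theta_k(0),\qquad\theta_k^{(i)}=\theta_k(\xi_i),\qquad\text{where }\xi_i=\frac{w_i}{L}\big(Y_i-\mu(z_i)\big)+g_i .
\]
The variable $\xi_i$ is independent of the random functions $\theta_k(\cdot)$.

Let $R=C_1\sqrt\ell$ for a large constant $C_1$. Then choose $c_0$ so that $\eps(1+2R)\le r/2$. Let $\mathcal E$ be the event that
\[
|X_j'(\theta_{k-1}(\xi)-\theta^*)|\le r\qquad\text{for all }k,\ j\in\Psi_k\text{ and }|\xi|\le R .
\]
For fixed $|\xi|\le R$, the induction hypothesis, \eqref{eq:proj} and \eqref{eq:contract} give $\norm{\E\theta_k(\xi)-\theta^*}_{V_k}\le1+R$ for all $k$. By \eqref{eq:conc} and \eqref{eq:cascade}, each quantity in the definition of $\mathcal E$ then exceeds $r/2$ with probability at most $4e^{-R^2/C}$. By \eqref{eq:crude}, each is $6^m$-Lipschitz in $\xi$. A union bound over the samples and over a net of mesh $6^{-m}r/2$ yields
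\[
\Prob(\mathcal E^c)\le CTR^2\,36^m e^{-R^2/C}.
\]

Let $\mathcal F=\{|g_i|\le R-2/L\}$. On this event $|\xi_i|\le R$, and $\Prob(\mathcal F^c)\le Ce^{-R^2/C}$. The law of $g_i$ and the event $\mathcal F$ are invariant under rotation. Thus, for every integer $p\ge1$,
\[
\E[\xi_i^p\,\mathbf 1_{\mathcal F}]=L^{-p}\,\Prob(\mathcal F)\ \E[w_i^p]\ \E[(Y_i-\mu(z_i))^p]=0 .
\]
The last factor vanishes for $p=1$, and the preceding one vanishes for $p\ge2$ by \eqref{eq:w}.

On $\mathcal E$ every projection acts as the identity, so $\theta_k(\xi)$ is a polynomial in $\xi$ on the disk $|\xi|\le R$. Conditioning on this polynomial gives
\[
\E\big[(\theta_k(\xi_i)-\theta_k(0))\,\mathbf 1_{\mathcal E\cap\mathcal F}\big]=0 .
\]
Always $\norm{\theta_k(\xi_i)-\theta_k(0)}_{V_k}\le6^m|\xi_i|$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:swap} is thus at most $C6^m\,\Prob(\mathcal E^c\cup\mathcal F^c)^{1/2}$. Since $m\le C\ell$, this is at most $1/T$ when $C_1$ is large enough.

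\paragraph{Step 4: Comparison with the estimator.}
Run the estimator and the ideal sequence with the same randomness, and let $e_k=(\E\|\theta_k-\bar\theta_k\|_{V_k}^2)^{1/2}$.

Suppose that \eqref{eq:Z} and the ideal rule are both given the input $v=X_i'\bar\theta_{k-1}$. Their outputs differ by at most $C|v-z_i|^s$. Inside $\Omega_{z_i}$ this follows from \eqref{eq:taylor}. Outside it, the difference is bounded by a constant and $|v-z_i|\ge r$.

By \eqref{eq:conc}, \eqref{eq:unbiased} and \eqref{eq:cascade},
\[
\sum_{i\in\Psi_k}\E|X_i'(\bar\theta_{k-1}-\theta^*)|^{2s}\le C\sum_{i\in\Psi_k}\norm{X_i}_{V_{k-1}^{-1}}^{2s}\le C\eps^{2s-2}\,\mathrm{tr}(V_{k-1}^{-1}G_k)\le Cd\,\eps^{2s-2}.
\]
The triangle inequality, \eqref{eq:contract} and \eqref{eq:proj} now give
\[
e_k\le\sqrt{1-\gamma}\;e_{k-1}+C\sqrt d\,\eps^{s-1}.
\]
Since $e_0^2\le9Td^2$, the choice of $m$ yields $e_m\le1+C\sqrt d\,\eps^{s-1}$. With \eqref{eq:unbiased}, this shows that $\norm{\E\theta_m-\theta^*}_{V_m}\le2+C\sqrt d\,\eps^{s-1}$. Applying \eqref{eq:conc} to $\theta_m$ and taking real parts completes the proof. \qed

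\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Write $x_a$ for the arms and $z_a=x_a'\theta^*$. Let $G$ be the map that clips its argument to $[\mu(-B),\mu(B)]$ and then applies $\mu^{-1}$. It is $(1/\kappa)$-Lipschitz.

A \emph{probe} of arm $a$ at level $l$ pulls it $2^l$ times and returns
\[
U_l=G(\bar Y_l)-G(\bar Y_{l-1}),
\]
where $\bar Y_i$ is the mean of the first $2^i$ rewards. At level zero it returns $U_0=G(\bar Y_0)$. Since $\E(G(\bar Y_l)-z_a)^2\le\kappa^{-2}2^{-l}$, we have
\begin{equation}\label{eq:probe}
\E U_l^2\le C2^{-l},\qquad\Big|\sum_{l=0}^H\E U_l-z_a\Big|\le C2^{-H/2}.
\end{equation}

The algorithm runs in phases $H=0,1,\dots$, and initially all arms are active. By \citet{kw}, there is a distribution $p$ on the active arms such that $V=\E_p[x_ax_a']$ is invertible on their span and $x'V^{-1}x\le d$ for every active $x$. For each $l\le H$, draw $2^{H-l}$ arms independently from $p$ and probe each at level $l$. Set
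\[
\hat\theta=\sum_{l=0}^H2^{l-H}\sum_{\text{probes at level }l}V^{-1}x_aU_l .
\]
This uses $(H+1)2^H$ pulls. For active $x$ we have $\E_p(x'V^{-1}x_a)^2\le d$ and $\E_p[x'V^{-1}x_az_a]=x'\theta^*$. By \eqref{eq:probe}, the variance of $x'\hat\theta$ is at most $C(H+1)d\,2^{-H}$, and its squared bias is at most $Cd\,2^{-H}$.

Repeat this experiment $C\ell$ times, and take the median estimate for each active arm. By the inequalities of Chebyshev and Hoeffding, all medians are accurate to
\[
\omega_H=C\sqrt{(H+1)d\,2^{-H}}
\]
with probability at least $1-T^{-2}$. Remove the arms whose median is more than $2\omega_H$ below the largest one.

Except with probability $1/T$, an optimal arm always survives, and every pull in phase $H$ has regret at most $C\omega_H$. Phase $H$ has $T_H\le C\ell(H+1)2^H$ pulls, so its regret is at most $C(H+1)\sqrt{d\ell T_H}$. There are at most $C\ell$ phases, and $\sum_HT_H=T$. The Cauchy--Schwarz inequality gives the theorem. \qed

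\section{Technical Lemmas and Proofs}\label{app:lemmas}

This section uses the notation of Section~\ref{sec:lower}.

\subsection{Proof of Lemma~\ref{lm:arms}}

Identify $[q]$ with the field of $q$ elements, noting that $q\ge n$ for large $d$. Let $\Arms$ be the Reed--Solomon code formed by evaluating the polynomials of degree less than $k$ at $n$ distinct points. Distinct words agree in fewer than $k$ positions.

Let $p=\lfloor(d/3)^{1/n}\rfloor$ and $\rho=2\sqrt{(\log q)/p}$, which is less than one for large $d$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $e_1,\dots,e_q\in\R^p$ with $|e_x'e_y|\le\rho$ whenever $x\ne y$. Set $\phi_a=e_{a_1}\otimes\dots\otimes e_{a_n}$.

Fix $b$. For $I\subset[n]$ with $|I|<k$, define an array with entries in $[-1,1]$ by
\[
\beta^I_{i,x}=\begin{cases}\ind{x=b_i},&i\in I,\\ \ind{x\ne b_i}\,e_x'e_{b_i}/\rho,&i\notin I.\end{cases}
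\]
The product $\prod_i\beta^I_{i,a_i}$ vanishes unless $I$ is exactly the set where $a$ and $b$ agree. Hence
\[
\phi_a'\phi_b=\ind{a=b}+\sum_{|I|<k}\rho^{n-|I|}\prod_{i=1}^n\beta^I_{i,a_i}.
\]
Since $n=k^2$, the weights satisfy, for large $d$,
\[
\sum_{|I|<k}\rho^{n-|I|}\le2^n\rho^{n-k}\le C(\log d)^{n/2}d^{-1/2+1/(2k)}\le\lambda .
\]
Let $\beta=\beta^I$ with probability $\rho^{n-|I|}/\lambda$, and let $\beta=0$ with the remaining probability. \qed

\subsection{Proof of Lemma~\ref{lm:parity}}

For $w\sim\mathrm{Bin}(N,\frac12)$ and $0\le j<N$, we have $\E[(-1)^ww^j]=0$, because this is a multiple of the $N$-th difference of a polynomial of degree $j$.

The density of \eqref{eq:tilt} with respect to the reference law is $\prod_{i,x}\big(1+\sigma_i\beta_{i,x}(-1)^{W_{i,x}}\big)$. Expand it as a sum over sets $U$ of coordinates, and integrate each term against $\psi(y_a)Q$. If $U$ contains a coordinate not of the form $(i,a_i)$, the term vanishes. Indeed, $\psi(y_a)Q$ is a polynomial of degree less than $N$ in that coordinate.

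Otherwise $U=\{(i,a_i):i\in I\}$ for some $I\subset[n]$. Given $\tau$, the mean of $\prod_{i\in I}\sigma_i$ is one for $I=\emptyset$, is $\mathrm{sign}\,u(\tau)$ for $I=[n]$, and is zero otherwise. Averaging over $\beta$, and recalling that \eqref{eq:tilt} is used with probability $|u(\tau)|$, gives the displayed identity. For $\psi=1$ its last term vanishes, so $\E_bQ=\E_0Q$. \qed

\subsection{Proof of Lemma~\ref{lm:info}}

The features have unit norm, and $\norm{\theta^*}\le C\sqrt d\le d$. For small $c_*$, the predictors \eqref{eq:index} lie within $2h$ of $z_0$, so \eqref{eq:norm} holds. The predictor of arm $b$ exceeds all others by at least $h/2$. All mean rewards lie in $[\mu(-B),\mu(B)]\subset(0,1)$.

Since $T/J\ge d^{2/k}$, a Chernoff bound shows that, with probability at least $1/2$, every context appears at most $2T/J$ times. Fix such a context sequence. By conditioning on its random seed, we may assume the algorithm is deterministic.

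We compare three laws of the reward sequence. Let $P_b$ be the true law given $b$. Let $\tilde P_b$ be the law obtained by deleting the term $h\ind{a=b}$ from \eqref{eq:index}. Let $P_0$ be the law in which the blocks are drawn from $\pi_0$ and the predictors are $z_0+\eps y_a$.

\paragraph{Step 1: $\tilde P_b$ is close to $P_0$.}
Put $\mu_0=\mu(z_0)$ and $\xi_t=(Y_t-\mu_0)/(\mu_0(1-\mu_0))$. Relative to independent $\mathrm{Bernoulli}(\mu_0)$ rewards, $\tilde P_b$ has density $\prod_{j}\Lambda_{b,j}$, where
\[
\Lambda_{b,j}=\E_b\prod_{t\text{ with context }j}\Big(1+\eps\,\xi_t\,f\big(y_{a_t}+\alpha\chi_b(a_t)\big)\Big).
\]
Similarly, $P_0$ has density $\prod_j\Lambda_{0,j}$, defined with $\E_0$ and $f(y_{a_t})$. Thus $\mathrm{KL}(P_0\|\tilde P_b)=\sum_j\E_{P_0}\log(\Lambda_{0,j}/\Lambda_{b,j})$.

Fix $j$ and drop it from the notation. Condition on the potential rewards of all rounds with other contexts, which are independent of block $j$ and its rewards. Each action in context $j$ is now a function of the earlier rewards in that context. The $j$-th term becomes a KL divergence between two laws of these rewards. It is at most their $\chi^2$ divergence,
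\[
\E\frac{(\Lambda_0-\Lambda_b)^2}{\Lambda_b}\le\norm{\Lambda_0-\Lambda_b}_4^2\,\norm{1/\Lambda_b}_2 .
\]
Here and in the rest of this step, expectations and $L^r$ norms refer to independent $\mathrm{Bernoulli}(\mu_0)$ rewards.

For $|x|\le1/2$ we have $(1+x)^{-2}\le1-2x+Cx^2$. Jensen's inequality and successive conditioning therefore give
\[
\E\Lambda_b^{-2}\le(1+C\eps^2)^{2T/J}\le C,
\]
where we used $\zeta\le1$.

Expanding the products gives $\Lambda_0-\Lambda_b=\sum_{m\ge1}\eps^mU_m$, where
\[
U_m=\sum_{t_1<\dots<t_m}A_m(a_{t_1},\dots,a_{t_m})\,\xi_{t_1}\cdots\xi_{t_m}
\]
and $A_m$ is a deterministic array bounded by $\Delta_m$. Let $r=\max\{4,\log|\Arms|\}$. We claim that every sum of this form, stopped at any fixed time, satisfies
\[
\norm{U_m}_r\le(CrT/J)^{m/2}\max|A_m| .
\]
The claim is trivial for $m=0$. For the induction step, write $U_m=\sum_t\xi_tU_t^{a_t}$, where $U_t^a$ is the sum of order $m-1$ over times before $t$ with the array $A_m(\cdot,a)$. Although $a_t$ is chosen adaptively,
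\[
\norm{U_t^{a_t}}_r\le|\Arms|^{1/r}\max_a\norm{U_t^a}_r\le e\max_a\norm{U_t^a}_r .
\]
The terms $\xi_tU_t^{a_t}$ are martingale differences, and $\xi_t$ is bounded. Martingale differences $X_t$ satisfy $\|\sum_tX_t\|_r^2\le(r-1)\sum_t\|X_t\|_r^2$ for $r\ge2$ \citep{rio}. This proves the claim.

Since $r\le C\log d$, we obtain $\norm{\Lambda_0-\Lambda_b}_4\le\sum_m(C_*\zeta)^{m/2}\Delta_m$ for a suitable $C_*$. Summing over $j$ gives $\mathrm{KL}(P_0\|\tilde P_b)\le C\Sigma^2$. By \eqref{eq:sum} and Pinsker's inequality, $P_0$ and $\tilde P_b$ are within $1/10$ in total variation when $c_*$ is small.

\paragraph{Step 2: The good arm is rarely pulled.}
Let $T_b$ be the number of pulls of arm $b$, counting its copies, and put $n_0=\lceil10T/|\Arms|\rceil$. Since $P_0$ does not depend on $b$, Markov's inequality gives
\[
\frac1{|\Arms|}\sum_bP_0(T_b\ge n_0)\le\frac1{10}.
\]

The event $\{T_b\ge n_0\}$ is decided before the $n_0$-th reward of arm $b$ is seen. Given the blocks, $P_b$ and $\tilde P_b$ differ only in the rewards of that arm. By the chain rule, the KL divergence between the histories stopped at that moment is at most
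\[
C(n_0-1)h^2\le CTh^2/d^2\le Cc_* ,
\]
where we used $|\Arms|\ge2^{-k}d^2$. For small $c_*$, the probabilities of the event under $P_b$ and $\tilde P_b$ thus differ by at most $1/10$.

Together with Step 1, this shows that the average of $P_b(T_b\ge n_0)$ over $b$ is at most $3/10$. When $T_b<n_0$, at least $T/2$ pulls go to other arms, and each has regret at least $\kappa h/2$. Averaging over the context sequence, the Bayes regret is at least $\frac12\cdot\frac7{10}\cdot\frac{\kappa Th}4\ge c_*Th$. \qed

\end{document}
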